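\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Fb}{\overline{F}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}

\begin{document}
\title{A Short Proof of Asymptotic Normality for Extreme $L_p$-quantile
Estimators Based on Level Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

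\begin{abstract}
The Tail Risk Equivalent Level Transition (TRELT) of Zhong and Hou turns an
intermediate $L_q$-quantile into an estimator of an extreme $L_p$-quantile.
Their main theorem says that this estimator inherits the limit law of the Hill
estimator. We give a short proof, in which the whole sampling error of the
transition is controlled by Markov's inequality at two deterministic points.
The proof yields an expansion that holds under a subset of the original
hypotheses and contains two bias terms. The theorem follows whenever these are
negligible. Two examples show that the original hypotheses do not always make
them so, and that the statement is then false. The same two-point argument
gives the limit law of the estimated transition coefficient, with a corrected
mean and variance.
\end{abstract}

\section{Introduction}

Capital requirements are set by evaluating a risk measure at a high level. When
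one measure replaces another, the level has to be recalibrated if the capital is
to stay the same. \cite{Li2023} formalized this recalibration for Value-at-Risk
(VaR) and Expected Shortfall under the name PELVE. \cite{ZH}, abbreviated ZH
below, carried the idea over to the $L_p$-quantiles of \cite{Chen1996} and used
it to estimate extreme risks.

We recall the objects involved. For a loss $X$ and $p>1$, the $L_p$-quantile
$\theta_p(\tau)$ is the root $\theta$ of
\begin{equation}\label{eq:score}
\tau\,\E(X-\theta)_+^{p-1}=(1-\tau)\,\E(X-\theta)_-^{p-1},
\end{equation}
where $s_\pm=\max\{\pm s,0\}$. The case $p=2$ is the expectile, and
$\theta_1(\tau)$ denotes VaR. For $1\le q<p$, the coefficient of TRELT is the
number $c=\Pi_{p,q}(\ep)$ such that
\begin{equation}\label{eq:trelt}
\theta_p(1-c\ep)=\theta_q(1-\ep).
\end{equation}
Let $\ep_n$ be an intermediate tail probability and $\ep_n'$ an extreme one. ZH
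estimate $\theta_p(1-\ep_n')$ by
\begin{equation}\label{eq:est}
\tilde\theta_p^{\rm int}(1-\ep_n')
=\left(\frac{\widetilde\Pi_{p,q}(\ep_n)\,\ep_n}{\ep_n'}\right)^{\hat\gamma_H}
\hat\theta_q(1-\ep_n).
\end{equation}
Here $\hat\theta_q$ and $\widetilde\Pi_{p,q}$ are sample versions of $\theta_q$
and $\Pi_{p,q}$, and $\hat\gamma_H$ is the estimator of \cite{Hill1975} for the
extreme value index $\gamma>0$. Their main result [ZH, Theorem 4.1] asserts that
\begin{equation}\label{eq:clt}
\frac{\sqrt{n\ep_n}}{\log(\ep_n/\ep_n')}
\left(\frac{\tilde\theta_p^{\rm int}(1-\ep_n')}{\theta_p(1-\ep_n')}-1\right)
\xrightarrow{d}\mathcal N\left(\frac{\lambda}{1-\rho},\gamma^2\right),
\end{equation}
where $\rho$ and $\lambda$ are the usual second-order parameters.

Results of this type go back to \cite{Weissman1978} for quantiles.
\cite{Daouia2019} proved one for $L_p$-quantiles by combining a central limit
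theorem for the intermediate estimator with a second-order expansion of
$\theta_p/\theta_1$. \cite{Stupfler2023} studied bias-reduced estimators of
extreme quantiles and expectiles that are anchored at an $L_p$-quantile. ZH
prepare for \eqref{eq:clt} with three results: a limit theorem for
$\hat\theta_q$ based on the tail empirical process, a limit theorem for
$\widetilde\Pi_{p,q}$, and a second-order expansion of $\theta_p/\theta_q$.

The first contribution of this paper is a proof that needs none of these three.
The estimator $\widetilde\Pi_{p,q}$ is a ratio of two \emph{monotone} functions
evaluated at $\hat\theta_q$, and the denominator is the function whose inverse
defines $\hat\theta_q$. So if both functions are close to their Pareto
approximations at two suitable fixed points, then $\hat\theta_q$ lies between
those points and $\widetilde\Pi_{p,q}$ is close to its limit. A variance bound
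and Markov's inequality supply this closeness. The only other inputs are two
textbook facts that do not involve $L_p$-quantiles: the uniform form of the
second-order condition, and the normality of the Hill estimator.

The tools are not new. \cite{Jones1994} observed that an $L_p$-quantile is a
quantile of a transformed distribution. Inverting an estimated survival function
in the tail is the method of \cite{Daouia2013}, and \cite{Girard2021} applied it
to Jones's transformation. Trapping a sample quantile by monotonicity is
classical; see \cite{Ghosh1971}. Our point is that trapping both functions at
once leaves no distribution theory to be done for \eqref{eq:clt}.

The second contribution concerns the statement itself. Under the hypotheses of
ZH alone, \eqref{eq:clt} is false: it can fail when $\rho=0$, and when $p<2$ and
the left tail is very heavy (Examples \ref{ex:rho} and \ref{ex:left}).
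Theorem \ref{th:main} gives an expansion that is valid under those hypotheses
with nothing added. For $p\ge2$ it yields \eqref{eq:clt} in exactly the cases in
which \eqref{eq:clt} is true, and these include every $\rho<0$. For $p<2$ the
same holds under a mild condition on the left tail. We also prove a corrected
form of the limit theorem for $\widetilde\Pi_{p,q}$ [ZH, Theorem 3.2]. All
numbers and comments refer to the arXiv version of ZH of December 2024; we have
not compared it with the journal version.

Section \ref{sec2} treats the population quantities, Section \ref{sec3} the
estimation of the coefficient, and Section \ref{sec4} the main theorem.
Section \ref{sec5} concludes. The complete proof of the main theorem consists of
Appendix \ref{app:aux} and Appendices \ref{pf:pop}--\ref{pf:main}.

\section{The Level Transition Between Two $L_p$-quantiles}\label{sec2}

Let $X$ have distribution function $F$, which need not be continuous. Put
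$\Fb=1-F$ and $U(t)=\inf\{x:\Fb(x)\le1/t\}$.

\begin{assumption}[Second-order regular variation]\label{as:2rv}
There are $\gamma>0$, $\rho\le0$ and a function $A$ of constant sign, with
$A(t)\to0$ as $t\to\infty$, such that for every $y>0$,
\[
\lim_{x\to\infty}\frac{\Fb(xy)/\Fb(x)-y^{-1/\gamma}}{A(1/\Fb(x))}
=y^{-1/\gamma}w(y),\qquad w(y):=\frac{y^{\rho/\gamma}-1}{\gamma\rho}.
\]
Equivalently, $\{U(ty)/U(t)-y^\gamma\}/A(t)\to y^\gamma(y^\rho-1)/\rho$. For
$\rho=0$ the fractions are read as their limits. The function $|A|$ is regularly
varying with index $\rho$.
\end{assumption}

\begin{assumption}\label{as:mom}
$1\le q<p<1+1/\gamma$ and $\E X_-^{p-1}<\infty$.
\end{assumption}

With the conventions $s_+^0=\one_{\{s>0\}}$ and $|s|^0=1$, define for
$1\le r\le p$
\begin{equation}\label{eq:G}
G_r(x)=\frac{\E(X-x)_+^{r-1}}{\E|X-x|^{r-1}} .
\end{equation}
Then $G_1=\Fb$. For $r>1$, the ratio $G_r/(1-G_r)$ equals
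$\E(X-x)_+^{r-1}/\E(X-x)_-^{r-1}$. Hence $G_r$ decreases continuously and
strictly from $1$ to $0$ to the right of the left endpoint of $F$, and
\eqref{eq:score} says that $G_r(\theta_r(1-\ep))=\ep$. For small $\ep$, equation
\eqref{eq:trelt} therefore has the unique solution
\begin{equation}\label{eq:Pi}
\Pi_{p,q}(\ep)=G_p(\theta_q(1-\ep))/\ep .
\end{equation}
We take this as the definition and do not require $\Pi_{p,q}(\ep)\ge1$.

All our constants are moments of a Pareto variable $Y$ with
$\Prob(Y>y)=y^{-1/\gamma}$ for $y\ge1$:
\[
\kappa_r=\E(Y-1)^{r-1}=\gamma^{-1}B(r,\gamma^{-1}-r+1)\quad(1\le r<1+1/\gamma),
\qquad \ell(\gamma,p,q)=\kappa_p/\kappa_q .
\]
The influence of the body and the left tail of $F$ is measured by
\begin{equation}\label{eq:eta}
\eta(x)=\E\,\psi(X/x),\qquad
\psi(s)=\begin{cases}|s|,&|s|\le1,\\ |s|^{p-1},&|s|>1.\end{cases}
\end{equation}
Since $\E|X|^{p-1}<\infty$, $\eta(x)$ decreases to $0$ as $x\to\infty$. Also
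$\eta(x/c)\le c^p\eta(x)$ for $c\ge1$, because $\psi(cs)\le c^p\psi(s)$.

\begin{proposition}\label{pr:pop}
Under Assumptions \ref{as:2rv} and \ref{as:mom}, put
$h(\ep)=|A(1/\ep)|+\eta(U(1/\ep))$. For $1\le r\le p$, as $\ep\downarrow0$,
\[
\theta_r(1-\ep)=\kappa_r^\gamma\,U(1/\ep)\{1+O(h(\ep))\},\qquad
\Pi_{p,q}(\ep)=\ell(\gamma,p,q)\{1+O(h(\ep))\}.
\]
\end{proposition}

The leading terms are due to \cite{Daouia2019} and ZH, respectively. Only the
order of the remainder will matter.

\section{Estimation of the Transition Coefficient}\label{sec3}

Let $X_1,\dots,X_n$ be independent copies of $X$, with order statistics
$X_{1,n}\le\dots\le X_{n,n}$. Write $k=n\ep_n$ and $u_n=U(1/\ep_n)$.

\begin{assumption}\label{as:int}
$p<1+1/(2\gamma)$, $\ep_n\to0$, $k\to\infty$ and
$\sqrt k\,A(1/\ep_n)\to\lambda\in\mathbb R$.
\end{assumption}

The Hill estimator is
$\hat\gamma_H=\lfloor k\rfloor^{-1}\sum_{i=1}^{\lfloor k\rfloor}
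\log(X_{n-i+1,n}/X_{n-\lfloor k\rfloor,n})$. Under Assumption \ref{as:2rv} and
the conditions on $\ep_n$ above, \citet[Theorem 3.2.5]{Haan2006} gives
\begin{equation}\label{eq:hill}
\sqrt k\,(\hat\gamma_H-\gamma)\xrightarrow{d}
\mathcal N\left(\lambda/(1-\rho),\gamma^2\right).
\end{equation}
By smoothness in $\gamma$, the plug-in estimator
$\widehat\Pi_{p,q}=\ell(\hat\gamma_H,p,q)$ equals
$\ell(\gamma,p,q)+\OP(k^{-1/2})$.

Let $\widehat G_r$ be \eqref{eq:G} with sample means in place of expectations.
It is defined unless all observations coincide, an event whose probability tends
to $0$, and it is nonincreasing for the same reason as $G_r$. Let
$\hat\theta_q=\hat\theta_q(1-\ep_n)$ be any minimizer in $x$ of
$\sum_i\{(1-\ep_n)(X_i-x)_+^q+\ep_n(X_i-x)_-^q\}$. The first-order condition is
$\widehat G_q(\hat\theta_q)=\ep_n$ if $q>1$, and
$\widehat G_1(\hat\theta_1)\le\ep_n\le\widehat G_1(\hat\theta_1-)$ if $q=1$. In
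both cases,
\begin{equation}\label{eq:trap}
\widehat G_q(x_+)<\ep_n<\widehat G_q(x_-)\quad\Longrightarrow\quad
x_-\le\hat\theta_q\le x_+ .
\end{equation}
Regrouping the four sample means that define the empirical coefficient of ZH
gives
\begin{equation}\label{eq:Pitilde}
\widetilde\Pi_{p,q}(\ep_n)=\widehat G_p(\hat\theta_q)\big/\widehat G_q(\hat\theta_q).
\end{equation}

\subsection{Rate of $\widetilde\Pi_{p,q}(\ep_n)$ at intermediate level}

The following bound is all that the main theorem needs to know about these
estimators.

\begin{proposition}\label{pr:rate}
Under Assumptions \ref{as:2rv}, \ref{as:mom} and \ref{as:int}, put
$\delta_n=k^{-1/2}+\eta(u_n)$. Then
\[
\hat\theta_q(1-\ep_n)=\kappa_q^\gamma u_n\{1+\OP(\delta_n)\},\qquad
\widetilde\Pi_{p,q}(\ep_n)=\ell(\gamma,p,q)\{1+\OP(\delta_n)\}.
\]
\end{proposition}

\subsection{Limit law of $\widetilde\Pi_{p,q}(\ep_n)$ at intermediate level}

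The next result is not used for the main theorem. It is short because a shift of
$\hat\theta_q$ changes the numerator and the denominator of \eqref{eq:Pitilde}
by the same factor, to first order. The limit law of $\hat\theta_q$ thus never
enters.

\begin{theorem}\label{th:coef}
Let Assumptions \ref{as:2rv}, \ref{as:mom} and \ref{as:int} hold, and suppose
that
\begin{equation}\label{eq:leftcoef}
n\,\E\min\{\xi_n,\xi_n^2\}\to0,\qquad
\xi_n:=\frac{\sqrt k}{n}\left(\frac{X_-}{u_n}\right)^{p-1}.
\end{equation}
Then
\[
\sqrt k\left(\frac{\widetilde\Pi_{p,q}(\ep_n)}{\Pi_{p,q}(\ep_n)}-1\right)
\xrightarrow{d}\mathcal N(0,\mathcal V),\qquad
\mathcal V=\kappa_q\left(\frac{\kappa_{2p-1}}{\kappa_p^2}
-\frac{2\kappa_{p+q-1}}{\kappa_p\kappa_q}+\frac{\kappa_{2q-1}}{\kappa_q^2}\right).
\]
\end{theorem}

Condition \eqref{eq:leftcoef} holds if $\E X_-^{2(p-1)}<\infty$, since then
$n\E\xi_n^2=O(\ep_n)$. By dominated convergence it also holds, with no further
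moment, if $\sqrt k=O(u_n^{p-1})$. It is absent from [ZH, Theorem 3.2], but
Example \ref{ex:left} shows that it cannot simply be omitted. The constants in
that theorem also need correction. The limit is centered for every $\lambda$,
and for $\gamma=1/3$ and $(p,q)=(2.4,2)$ we have $\mathcal V\approx11.5$,
whereas the printed formula gives about $200.6$.

\section{Estimation of Extreme $L_p$-quantiles by Level Transition}\label{sec4}

Let $\tilde\theta_p^{\rm lim}(1-\ep_n')$ be the estimator \eqref{eq:est} with
$\widehat\Pi_{p,q}$ in place of $\widetilde\Pi_{p,q}(\ep_n)$. Put
\[
d_n=\frac{\ep_n}{\ep_n'},\qquad
\beta_n=\int_{1/\ep_n}^{1/\ep_n'}\frac{A(t)}{t}\,dt .
\]

\begin{assumption}\label{as:ext}
$d_n\to\infty$ and $\log d_n=o(\sqrt k)$.
\end{assumption}

Our four assumptions all follow from the hypotheses of [ZH, Theorem 4.1]. That
theorem also assumes that $1-q<p-1/(2\gamma)$, that $n\ep_n'$ has a finite
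limit, a condition ensuring that \eqref{eq:trelt} has a unique solution
$c\ge1$, and a remainder bound [ZH, Assumption 3.2]. The expansion below uses
none of these.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:2rv}, \ref{as:mom}, \ref{as:int} and \ref{as:ext} hold,
and let $\tilde\theta_p$ be $\tilde\theta_p^{\rm int}$ or
$\tilde\theta_p^{\rm lim}$. Then
\begin{equation}\label{eq:main}
\log\frac{\tilde\theta_p(1-\ep_n')}{\theta_p(1-\ep_n')}
=(\hat\gamma_H-\gamma)\log d_n-(1+o(1))\beta_n+\OP\big(k^{-1/2}+\eta(u_n)\big).
\end{equation}
If $\sqrt k\,\eta(u_n)=o(\log d_n)$, then \eqref{eq:clt} holds for
$\tilde\theta_p$ if and only if
\begin{equation}\label{eq:bias}
\sqrt k\,\beta_n=o(\log d_n).
\end{equation}
Condition \eqref{eq:bias} is automatic when $\rho<0$, and also when $\lambda=0$
and $|A|$ is eventually nonincreasing.
\end{theorem}

The remainder bound of ZH takes care of the contribution of $X_+$ to $\eta$.
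Their remainder is a sum of a term of order $A(1/\ep_n)$ and a term of order
$m(\kappa_p^\gamma u_n)$, where $m(x)=x^{-1}\E[X\one_{\{0<X<x\}}]$ if
$\gamma\le1$ and $m(x)=\Fb(x)$ if $\gamma>1$. Under Assumption \ref{as:int},
their bound therefore amounts to
\begin{equation}\label{eq:ZHrem}
\sqrt k\,m(\kappa_p^\gamma u_n)=O(1).
\end{equation}

\begin{corollary}\label{co:ZH}
Let the assumptions of Theorem \ref{th:main} and \eqref{eq:ZHrem} hold. Suppose
that $p\ge2$, or $\E X_-<\infty$, or $\Prob(X<-x)=O(\Fb(x))$ as $x\to\infty$.
Then $\sqrt k\,\eta(u_n)=O(1)$. Hence \eqref{eq:clt} is equivalent to
\eqref{eq:bias}, and it holds whenever $\rho<0$.
\end{corollary}

Restrictions of both kinds are familiar. The normality of Weissman's estimator
is stated for $\rho<0$ in \citet[Theorem 4.3.8]{Haan2006}, and
\cite{Daouia2019} impose conditions on the left tail. We do not claim that our
condition on $\eta$ is necessary for every $F$. However, neither it nor
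\eqref{eq:bias} can be deleted, as the following examples show. Both satisfy all
the hypotheses of [ZH, Theorems 3.2 and 4.1]; see Appendix \ref{pf:ex}.

\begin{example}[$\rho=0$]\label{ex:rho}
Take $U(t)=t^{1/3}\log t$ for $t>1$, $(p,q)=(2.4,2)$, $k=(\log n)^2$ and
$\ep_n'=1/n$. Then $\lambda=1$, so \eqref{eq:clt} predicts the limit
$\mathcal N(1,\gamma^2)$. The true limit is $\mathcal N(0,\gamma^2)$.
\end{example}

\begin{example}[A heavy left tail]\label{ex:left}
Take $\Fb(x)=\frac12(1+x)^{-1}$ for $x\ge0$ and $F(x)=\frac12(1-x)^{-3/10}$ for
$x<0$. Let $(p,q)=(5/4,1)$, $k=\lfloor n^{3/5}\rfloor$, $\ep_n'=1/n$ and
$\hat\theta_1=X_{n-k,n}$. Then $\rho=-1$ and $\lambda=0$, but the left side of
\eqref{eq:clt} tends to $-\infty$ in probability. Moreover,
$\sqrt k\,(\widetilde\Pi_{p,q}(\ep_n)/\Pi_{p,q}(\ep_n)-1)$ is not tight.
\end{example}

We add two remarks on the other estimators of ZH. For
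$\tilde\theta_p^{\rm lim}$, our proof uses sample means of order $q$ only, so
$p<1+1/(2\gamma)$ may be relaxed to $q<1+1/(2\gamma)$. The statement of
[ZH, Theorem 4.3] also allows larger $q$, which we do not cover. Nor do we treat
the estimators of [ZH, Theorems 3.3 and 4.2]. They evaluate
$\widehat G_p/\widehat G_q$ at an extrapolated threshold, and are of the form
$0/0$ whenever this threshold exceeds the sample maximum.

\section{Conclusion}\label{sec5}

The normality of the TRELT-based estimator comes entirely from the Hill
estimator. The transition itself needs only a rate, and monotonicity reduces
that rate to moment bounds at two points. The resulting expansion also
identifies the two biases that have to be negligible. Apart from
\eqref{eq:hill}, independence enters the proof of Theorem \ref{th:main} through
a single variance bound, which may make the argument useful for dependent data.

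\appendix

\section{Auxiliary results}\label{app:aux}

We use the following consequence of the inequality of \cite{Drees1998}; see
\citet[Theorem B.2.18]{Haan2006}. Let $f$ be measurable, let $a$ have constant
sign, and suppose that $\{f(xy)-f(x)\}/a(x)\to(y^\sigma-1)/\sigma$ as
$x\to\infty$ for all $y>0$, where $\sigma\le0$. Then for any $c,\delta>0$ the
error in this limit is $o(y^\delta)$, uniformly in $y\ge c$.

Assumptions \ref{as:2rv} and \ref{as:mom} are in force. Put $u=U(1/\ep)$ and,
for $x>0$,
\[
T_r(x)=\E(X/x-1)_+^{r-1},\qquad D_r(x)=\E|X/x-1|^{r-1},\qquad
H_r(x)=\kappa_r\,\ep\,(x/u)^{-1/\gamma}.
\]
Thus $G_r=T_r/D_r$, and $H_r$ is its Pareto approximation.

\begin{lemma}\label{le:tail}
As $\ep\downarrow0$, the following hold, with (b) and (c) uniform for $x/u$ in
compact subsets of $(0,\infty)$.
\begin{enumerate}
\item[(a)] For any $c,\delta>0$,
$\Fb(uy)=\ep y^{-1/\gamma}\{1+A(1/\ep)[w(y)+o(y^\delta)]\}$ uniformly in
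$y\ge c$.
\item[(b)] For $1\le r<1+1/\gamma$,
$T_r(x)=H_r(x)\{1+A(1/\ep)[w_r(x/u)+o(1)]\}$, with $w_r$ continuous.
\item[(c)] For $1\le r\le p$, $\E\big||X/x-1|^{r-1}-1\big|=O(\eta(u))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quoted inequality for $f(x)=x^{1/\gamma}\Fb(x)$ gives (a) with $\Fb(u)$ in
place of $\ep$. Letting $y\uparrow1$ there, and using $\Fb(u)\le\ep\le\Fb(u-)$,
we get $\Fb(u)=\ep\{1+o(A(1/\ep))\}$. This proves (a), and (b) for $r=1$. For
$r>1$, insert (a), with $\delta<1/\gamma-r+1$, into
$T_r(x)=(r-1)\int_1^\infty\Fb(xy)(y-1)^{r-2}\,dy$. Continuity of $w_r$ follows
by dominated convergence. For (c), note that $||s-1|^{r-1}-1|\le C\psi(s)$. This
holds by smoothness for $|s|\le1/2$, and because $|s-1|\le3|s|$ otherwise.
Finally, $\eta(x)=O(\eta(u))$.
\end{proof}

\begin{lemma}\label{le:U}
If $\ep_n\to0$ and $d_n\to\infty$, then
\[
\log\frac{U(1/\ep_n')}{U(1/\ep_n)}=\gamma\log d_n+(1+o(1))\beta_n,\qquad
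A(1/\ep_n')=o(\beta_n).
\]
\end{lemma}

\begin{proof}
By the quoted inequality for $f(t)=t^{-\gamma}U(t)$ and the regular variation of
$|A|$, uniformly in $y\in[2,4]$,
\[
\log\frac{U(ty)}{U(t)}-\gamma\log y\sim A(t)\frac{y^\rho-1}{\rho}
\sim\int_t^{ty}\frac{A(s)}{s}\,ds\qquad(t\to\infty).
\]
Cut $[1/\ep_n,1/\ep_n']$ into $\lfloor\log_2d_n\rfloor$ intervals with a common
endpoint ratio, which lies in $[2,4]$, and add. As $A$ has constant sign, the
first claim follows. For the second, keep only the part of $\beta_n$ over
$[1/(M\ep_n'),1/\ep_n']$. This gives
$\liminf\beta_n/A(1/\ep_n')\ge\int_{1/M}^1s^{\rho-1}ds\ge\log M$ for every
$M>1$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{pr:pop}}\label{pf:pop}

By Lemma \ref{le:tail}(b) and (c), $G_r(x)=H_r(x)\{1+O(h(\ep))\}$ uniformly for
$x/u$ in compact sets. The claim on $\theta_1(1-\ep)=u$ is trivial. For $r>1$,
put $v=\kappa_r^\gamma u$, so that $H_r(x)=\ep(x/v)^{-1/\gamma}$. Eventually
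$G_r(2v)<\ep<G_r(v/2)$, so $\theta=\theta_r(1-\ep)$ lies in $[v/2,2v]$. Hence
$\ep=G_r(\theta)=\ep(\theta/v)^{-1/\gamma}\{1+O(h(\ep))\}$, which is the first
claim. The second follows from \eqref{eq:Pi} and
$H_p(\kappa_q^\gamma u)=\ep\kappa_p/\kappa_q$. \qed

\subsection{Proof of Proposition \ref{pr:rate}}\label{pf:rate}

Take $\ep=\ep_n$ and $v=\kappa_q^\gamma u_n$. Let $\widehat T_r$ and
$\widehat D_r$ be the sample versions of $T_r$ and $D_r$, so that
$\widehat G_r=\widehat T_r/\widehat D_r$. Let $r\in\{p,q\}$ and $x\in[v/2,2v]$.
Since $2r-1<1+1/\gamma$, Lemma \ref{le:tail}(b) gives
\[
\operatorname{Var}\widehat T_r(x)\le T_{2r-1}(x)/n=O(\ep_n^2/k),\qquad
\E\widehat T_r(x)=H_r(x)\{1+O(k^{-1/2})\}.
\]
Together with Lemma \ref{le:tail}(c), this yields a constant $C$ such that, for
all large $n$ and all such $r$ and $x$,
\begin{equation}\label{eq:L1}
\E\left[\left|\frac{\widehat T_r(x)}{H_r(x)}-1\right|
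+\big|\widehat D_r(x)-1\big|\right]\le C\delta_n .
\end{equation}

Fix $M>0$ and consider the two points $x_\pm=v\exp(\pm3\gamma M\delta_n)$. They
lie in $[v/2,2v]$ for large $n$, because $\delta_n\to0$, and
\[
H_r(x_\pm)=(\kappa_r/\kappa_q)\,\ep_n\exp(\mp3M\delta_n).
\]
By Markov's inequality, with probability at least $1-4C/M$ the bracket in
\eqref{eq:L1} is at most $M\delta_n$ at both points and for both values of $r$.
On this event, for large $n$,
\[
\big|\log\{\widehat G_r(x_\pm)/H_r(x_\pm)\}\big|\le2M\delta_n,\qquad r\in\{p,q\}.
\]
For $r=q$ this gives $\widehat G_q(x_+)<\ep_n<\widehat G_q(x_-)$, so
$x_-\le\hat\theta_q\le x_+$ by \eqref{eq:trap}. By monotonicity,
$\widehat G_r(\hat\theta_q)$ then lies between $\widehat G_r(x_+)$ and
$\widehat G_r(x_-)$. It is therefore within a factor $\exp(5M\delta_n)$ of
$(\kappa_r/\kappa_q)\ep_n$. By \eqref{eq:Pitilde},
\[
|\log(\hat\theta_q/v)|\le3\gamma M\delta_n,\qquad
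\big|\log\{\widetilde\Pi_{p,q}(\ep_n)\,\kappa_q/\kappa_p\}\big|\le10M\delta_n .
\]
Since $M$ is arbitrary and $C$ does not depend on $M$, the proof is complete.
\qed

\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}

Both estimators of the coefficient equal
$(\kappa_p/\kappa_q)\{1+\OP(\delta_n)\}$, and
$\hat\gamma_H=\gamma+\OP(k^{-1/2})$. Taking logarithms in \eqref{eq:est} and
using Proposition \ref{pr:rate} for $\hat\theta_q$, we find that $\kappa_q$
cancels:
\[
\log\tilde\theta_p(1-\ep_n')
=\log(\kappa_p^\gamma u_n)+\hat\gamma_H\log d_n+\OP(\delta_n).
\]
Proposition \ref{pr:pop} at $\ep_n'$, Lemma \ref{le:U} and the monotonicity of
$\eta$ give
\[
\log\theta_p(1-\ep_n')
=\log(\kappa_p^\gamma u_n)+\gamma\log d_n+(1+o(1))\beta_n+O(\eta(u_n)).
\]
Subtracting proves \eqref{eq:main}.

Now let $\sqrt k\,\eta(u_n)=o(\log d_n)$ and put
$s_n=\sqrt k/\log d_n\to\infty$. Multiplied by $s_n$, the right side of
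\eqref{eq:main} becomes
$\sqrt k(\hat\gamma_H-\gamma)-(1+o(1))s_n\beta_n+\oP(1)$, where the middle term
is deterministic. By \eqref{eq:hill}, this converges in law to
$\mathcal N(\lambda/(1-\rho),\gamma^2)$ if and only if $s_n\beta_n\to0$. By the
delta method, this convergence is equivalent to \eqref{eq:clt}. If $\rho<0$,
then $\beta_n=O(A(1/\ep_n))=O(k^{-1/2})$ by Karamata's theorem. If $|A|$ is
eventually nonincreasing, then $s_n|\beta_n|\le\sqrt k\,|A(1/\ep_n)|\to|\lambda|$.
\qed

\subsection{Proof of Corollary \ref{co:ZH}}

Write $\eta=\eta_++\eta_-$ with $\eta_\pm(x)=\E\psi(X_\pm/x)$. We have
\[
\eta_+(x)=x^{-1}\E[X\one_{\{0<X<x\}}]+\E[(X/x)^{p-1}\one_{\{X\ge x\}}].
\]
By Karamata's theorem, the second term is of exact order $\Fb(x)$, and the first
is $O(\Fb(x))$ if $\gamma>1$. The first term is always at least
$\frac12\Prob(x/2<X<x)$, which is of exact order $\Fb(x)$. Hence
$\eta_+\asymp m$, and \eqref{eq:ZHrem} gives $\sqrt k\,\eta_+(u_n)=O(1)$.

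It remains to show that $\eta_-=O(\eta_+)$. If $\E X_-<\infty$, which is implied
by $p\ge2$, then $\eta_-(x)=O(1/x)$, while $x\eta_+(x)$ is bounded away from $0$
for large $x$. In the remaining case, $\Prob(X_->x)\le C\Fb(x)$ for all $x>0$,
and we use $\eta_\pm(x)=\int_0^\infty\Prob(X_\pm>xs)\,d\psi(s)$. \qed

\subsection{Proof of Theorem \ref{th:coef}}

Take $\ep=\ep_n$ and $\theta=\theta_q(1-\ep_n)$. By Proposition \ref{pr:pop} and
Lemma \ref{le:tail}(b), $T_r(\theta)\sim\ep_n\kappa_r/\kappa_q$ for every
$r\in[1,1+1/\gamma)$. For $r\in\{p,q\}$ put
$Z_r=\sqrt k\{\widehat T_r(\theta)/T_r(\theta)-1\}$, which is $\OP(1)$ by the
variance bound in Appendix \ref{pf:rate}. Let $x_z=\theta\exp(\gamma z/\sqrt k)$.
We claim that for each fixed $z\in\mathbb R$,
\begin{equation}\label{eq:local}
\sqrt k\,\log\{\widehat G_r(x_z)/G_r(\theta)\}=Z_r-z+\oP(1).
\end{equation}

\emph{The numerator.} Lemma \ref{le:tail}(b) and the continuity of $w_r$ give
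$T_r(x_z)/T_r(\theta)=1-z/\sqrt k+o(k^{-1/2})$. The summands of $\widehat T_r$
are monotone in $x$, and $(s-t)^2\le s^2-t^2$ for $s\ge t\ge0$. Hence
\[
\operatorname{Var}\{\widehat T_r(x_z)-\widehat T_r(\theta)\}
\le|T_{2r-1}(x_z)-T_{2r-1}(\theta)|/n=o(\ep_n^2/k).
\]
So $\widehat T_r(x_z)/T_r(\theta)=1+(Z_r-z)/\sqrt k+\oP(k^{-1/2})$.

\emph{The denominator.} Since $D_r(\theta)\to1$, it suffices to show that
$\widehat D_r(x_z)-D_r(\theta)=\oP(k^{-1/2})$. This is trivial for $r=1$. For
$r>1$, put $f(s)=|s-1|^{r-1}$ and write
\[
D_r(x)=\E f(\min\{X/x,1/2\})+\int_{1/2}^\infty\Fb(xy)f'(y)\,dy .
\]
As $|sf'(s)|\le C\psi(s)$ for $s<1/2$, the first term changes by
$O(\eta(u_n)/\sqrt k)$ between $x=\theta$ and $x=x_z$. By
Lemma \ref{le:tail}(a), the second changes by $O(\ep_n/\sqrt k)$. Thus
$D_r(x_z)-D_r(\theta)=o(k^{-1/2})$.

Next put $\chi=(\sqrt k/n)f(X/x_z)$ and $g(t)=\min\{t,t^2\}$. We have
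$\chi\le C\xi_n+C(\sqrt k/n)\{1+(X_+/u_n)^{p-1}\}$ and
$\E X_+^{2(p-1)}<\infty$. Therefore
$n\E g(\chi)=O(n\E g(\xi_n)+\ep_n)\to0$. Splitting $\chi$ according to whether
$\chi\le1$, and bounding the variance of the first part and the mean of the
second, gives
\[
\sqrt k\,\E|\widehat D_r(x_z)-D_r(x_z)|\le\{n\E g(\chi)\}^{1/2}+2n\E g(\chi)\to0 .
\]
This proves \eqref{eq:local}.

\emph{The cancellation.} The left side of \eqref{eq:local} is monotone in $z$.
Applying \eqref{eq:local} on a fine finite grid shows that it holds uniformly on
bounded intervals. Also $G_q(\theta)=\ep_n\{1+o(k^{-1/2})\}$, by definition if
$q>1$ and by Lemma \ref{le:tail}(a) if $q=1$. So \eqref{eq:local} with $r=q$ and
$z=\pm M$, together with \eqref{eq:trap}, shows that $\hat\theta_q=x_{\hat z}$
with $\hat z=\OP(1)$. By \eqref{eq:Pi} and \eqref{eq:Pitilde},
\[
\sqrt k\,\log\frac{\widetilde\Pi_{p,q}(\ep_n)}{\Pi_{p,q}(\ep_n)}
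=(Z_p-\hat z)-(Z_q-\hat z)+\oP(1)=Z_p-Z_q+\oP(1).
\]
Finally, $Z_p-Z_q$ is a sum of $n$ independent copies of the centered variable
\[
\zeta=\frac{\sqrt k}{n}\left\{\frac{(X/\theta-1)_+^{p-1}}{T_p(\theta)}
-\frac{(X/\theta-1)_+^{q-1}}{T_q(\theta)}\right\}.
\]
From $T_r(\theta)\sim\ep_n\kappa_r/\kappa_q$ we get $n\E\zeta^2\to\mathcal V$,
and $n\E|\zeta|^{2+\delta}=O(k^{-\delta/2})$ for any $\delta>0$ with
$(2+\delta)(p-1)<1/\gamma$. Lyapunov's theorem and the delta method finish the
proof. \qed

\subsection{Verification of the examples}\label{pf:ex}

In both examples $1-q<p-1/\gamma<p-1/(2\gamma)<1$ and $\E X_-^{p-1}<\infty$.
The distribution is continuous and its support is an interval, so $\theta_p$ and
$\theta_q$ are continuous and strictly increasing. The existence and uniqueness
condition of ZH then holds for the pair $(p,q)$, with threshold equal to the
last level at which the two functions meet, or $0$ if there is none.

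\emph{Example \ref{ex:rho}.} Here $U(ty)/U(t)=y^{1/3}(1+\log y/\log t)$, so
$\gamma=1/3$, $\rho=0$, $A(t)=1/\log t$ and $\lambda=1$. Both $m(u_n)$ and
$\eta(u_n)$ are $O(1/u_n)=o(k^{-1/2})$. Further, $d_n=k$ and
$\beta_n=\log\log n-\log\log(n/k)\sim k^{-1/2}\log d_n$. By \eqref{eq:main} and
\eqref{eq:hill}, the limit is $\mathcal N(0,\gamma^2)$.

\emph{Example \ref{ex:left}.} Here $U(t)=t/2-1$ for $t\ge2$, so $\gamma=1$,
$\rho=-1$, $A(t)=2/t$ and $u_n\asymp n^{2/5}$. Hence $\lambda=0$, and
\eqref{eq:ZHrem} holds because $m(x)\asymp x^{-1}\log x$. Also
$\eta(x)=O(x^{-3/10})$, and $\hat\theta_1/u_n\to1$ in probability.

Mark with a star the quantities obtained on replacing every observation by its
positive part. Theorem \ref{th:main} gives
$\log(\tilde\theta_p^{*}/\theta_p^{*})=\OP(n^{-3/10}\log n)$ at level
$1-\ep_n'$, and Proposition \ref{pr:pop} gives
$\log(\theta_p^*/\theta_p)=O(n^{-3/10})$ at that level. With probability tending
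to one, the replacement changes only $\widehat D_p$ in \eqref{eq:est}, so that
$\tilde\theta_p/\tilde\theta_p^*
=\{\widehat D_p^*(\hat\theta_1)/\widehat D_p(\hat\theta_1)\}^{\hat\gamma_H}$.
Again with probability tending to one,
$\widehat D_p^*(\hat\theta_1)\le1+\widehat T_p(u_n/2)\le2$ and
\[
\widehat D_p(\hat\theta_1)-\widehat D_p^*(\hat\theta_1)
\ge(2^{1/4}-1)\,n^{-1}\#\{i:X_i<-2u_n\}\ge c\,n^{-3/25}
\]
for some $c>0$. Thus $\log(\tilde\theta_p/\theta_p)\le-c'n^{-3/25}$ with
probability tending to one, for some $c'>0$. Since
$\sqrt k/\log d_n\asymp n^{3/10}/\log n$, the left side of \eqref{eq:clt} tends
to $-\infty$.

For the last claim, condition on $X_{2,n},\dots,X_{n,n}$, where $X_{2,n}<0$ with
probability tending to one. Then $W=(1-X_{1,n})/(1-X_{2,n})$ has conditional
survival function $y^{-3/10}$ for $y\ge1$. Isolating the term of $X_{1,n}$ in
$\widehat D_p(\hat\theta_1)$ gives
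\[
\frac1{\widetilde\Pi_{p,q}(\ep_n)}=B_n+C_n(W+c_n)^{1/4},\qquad
C_n=\frac{\ep_n}{n\,\widehat T_p(\hat\theta_1)}
\left(\frac{1-X_{2,n}}{\hat\theta_1}\right)^{1/4},\qquad
c_n=\frac{\hat\theta_1-1}{1-X_{2,n}},
\]
where $B_n$, $C_n$ and $c_n$ are functions of the conditioning variables. In
probability, $1-X_{2,n}$ is of exact order $n^{10/3}$, and
$\widehat T_p(\hat\theta_1)=\OP(\ep_n)$. Hence $c_n=\oP(1)$, and $\sqrt k\,C_n$
is at least of order $n^{3/10-1+5/6-1/10}=n^{1/30}$. The density of
$(W+c)^{1/4}$ is bounded uniformly in $|c|\le1/2$. It follows that
$\sqrt k\,|1/\widetilde\Pi_{p,q}(\ep_n)-1/\Pi_{p,q}(\ep_n)|\to\infty$ in
probability. As $\Pi_{p,q}(\ep_n)\to\ell(\gamma,p,q)>0$, tightness fails. \qed

\begin{thebibliography}{99}

\bibitem[Chen(1996)]{Chen1996}
Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the
testing of symmetry in non-parametric regression.
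\emph{Statistics \& Probability Letters} 29, 107--115.

\bibitem[Daouia et al.(2013)]{Daouia2013}
Daouia, A., Gardes, L. and Girard, S. (2013). On kernel smoothing for extremal
quantile regression. \emph{Bernoulli} 19, 2557--2589.

\bibitem[Daouia et al.(2019)]{Daouia2019}
Daouia, A., Girard, S. and Stupfler, G. (2019). Extreme M-quantiles as risk
measures: from $L^1$ to $L^p$ optimization. \emph{Bernoulli} 25, 264--309.

\bibitem[de Haan and Ferreira(2006)]{Haan2006}
de Haan, L. and Ferreira, A. (2006).
\emph{Extreme Value Theory: An Introduction}. Springer, New York.

\bibitem[Drees(1998)]{Drees1998}
Drees, H. (1998). On smooth statistical tail functionals.
\emph{Scandinavian Journal of Statistics} 25, 187--210.

\bibitem[Ghosh(1971)]{Ghosh1971}
Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and
an application. \emph{Annals of Mathematical Statistics} 42, 1957--1961.

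\bibitem[Girard et al.(2021)]{Girard2021}
Girard, S., Stupfler, G. and Usseglio-Carleve, A. (2021). Extreme
$L^p$-quantile kernel regression. In \emph{Advances in Contemporary Statistics
and Econometrics}, 197--219. Springer.

\bibitem[Hill(1975)]{Hill1975}
Hill, B. M. (1975). A simple general approach to inference about the tail of a
distribution. \emph{Annals of Statistics} 3, 1163--1174.

\bibitem[Jones(1994)]{Jones1994}
Jones, M. C. (1994). Expectiles and M-quantiles are quantiles.
\emph{Statistics \& Probability Letters} 20, 149--153.

\bibitem[Li and Wang(2023)]{Li2023}
Li, H. and Wang, R. (2023). PELVE: Probability equivalent level of VaR and ES.
\emph{Journal of Econometrics} 234, 353--370.

\bibitem[Stupfler and Usseglio-Carleve(2023)]{Stupfler2023}
Stupfler, G. and Usseglio-Carleve, A. (2023). Composite bias-reduced
$L^p$-quantile-based estimators of extreme quantiles and expectiles.
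\emph{Canadian Journal of Statistics} 51, 704--742.

\bibitem[Weissman(1978)]{Weissman1978}
Weissman, I. (1978). Estimation of parameters and large quantiles based on the
$k$ largest observations. \emph{Journal of the American Statistical Association}
73, 812--815.

\bibitem[Zhong and Hou(2024)]{ZH}
Zhong, Q. and Hou, Y. (2024). Tail risk equivalent level transition and its
application for estimating extreme $L_p$-quantiles. arXiv:2412.09872. Journal
version: \emph{Statistica Sinica}, doi:10.5705/ss.202024.0418.

\end{thebibliography}
\end{document}
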